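\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\gap}{\mathop{\rm gap}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{{\cal B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sparse Covariance Selection via\\ Recursive Random Block Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing the $l_1$-penalized maximum likelihood estimate of an inverse covariance matrix of order $n$. Banerjee, d'Aspremont and El Ghaoui bounded this cost by $O(n^{4.5}/\epsilon)$ for solutions of bounded condition number. We give a randomized algorithm whose cost is polylogarithmic in $1/\epsilon$ and does not involve the condition number. For a correlation matrix and a fixed penalty, it takes $\tilde O(n^\omega)$ expected operations whenever the largest eigenvalue of the solution is bounded, however small the least one is. Up to logarithms, this is the cost of one matrix product. With no assumption on the solution, it takes $\tilde O(n^{\omega+1/3})$ expected operations. The method descends on random principal blocks, and treats each block by a recursive call.
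\end{abstract}

\section{Introduction}
Suppose that $n$ jointly Gaussian variables have been observed, with sample covariance matrix $\Sigma$. Zeros in the inverse of the true covariance matrix mark the pairs of variables that are independent given all the others. Covariance selection, which goes back to Dempster \cite{Dem72}, looks for an estimate with many such zeros.

In \cite{BdE05}, Banerjee, d'Aspremont and El Ghaoui penalized the likelihood by $\rho$ times the $l_1$ norm of the inverse covariance matrix $X$. This estimator is now called the graphical lasso \cite{FHT08}. Given bounds $\alpha I\preceq X\preceq\beta I$, they reached accuracy $\epsilon$ in $O(n^{4.5}/\epsilon)$ operations, with a constant that grows with $\rho\beta$ and $\kappa=\beta/\alpha$. They also named the cost of one dense inversion as the natural limit for any method.

Lu \cite{Lu09} lowered the count to $O(\rho\beta n/\sqrt\epsilon)$ eigenvalue decompositions. Proximal gradient methods converge linearly \cite{GRR12,DR14}, but even with acceleration the standard bound is $O(\kappa\log(1/\epsilon))$ matrix operations, and one strong common factor in the data makes $\kappa$ of order $n$. Proximal Newton methods \cite{HSDR11,TLT22} must solve a penalized quadratic problem in about $n^2/2$ variables at each step. The bounds for general interior-point solvers \cite{HJS22} contain a term $n^{2\omega}$, where $\omega$ is the exponent of matrix multiplication.

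In this paper we prove the bound
\[
\tilde O\left(n^\omega\,\ell^2\,\min\{1+\rho\|X^*\|,\ n^{1/3}\}\right),\qquad \ell:=1+\max_i\Sigma_{ii}/\rho ,
\]
where $\|X^*\|$ is the largest eigenvalue of the solution and $\tilde O$ hides powers of $\log(n\ell/\epsilon)$. For a correlation matrix, $\ell=1+1/\rho$. We treat the problem with no imposed eigenvalue bounds, which has the same solution as any version in which the bounds are inactive. Active bounds are not covered.

Several ingredients have earlier sources. Expected upper bounds for random block steps are standard in coordinate descent \cite{RT16}. Random blocks and recursive preconditioning are used for linear systems in \cite{DY24,DS25}, and recursion on submatrices of an inverse appears in \cite{Har09,SM10}. Our warm start combines single-entry steps as in \cite{SR09} with reweighted sampling as in \cite{Cla95,AHK12}. Dvurechensky and Nesterov \cite{DN24} showed, for smooth self-concordant functions, that the number of path-following steps is governed by the square root of the initial error, and we adapt that idea. The main new step is Proposition \ref{p:sample}, a sampling estimate for the log-determinant itself, which holds far from the solution and can be applied recursively.

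We first collect some basic properties of the problem (section \ref{s:prelim}). We then state the complexity bound and analyze the recursive solver (section \ref{s:complexity}), and use the solver in two algorithms, one for each term of the minimum (section \ref{s:algos}). Section \ref{s:examples} illustrates the bound on two families of problems.

\section{Preliminaries}\label{s:prelim}

\paragraph{Problem setup.}
Given $\Sigma\succeq0$ of order $n\ge2$ and $\rho>0$, we solve
\begin{equation}\label{eq:primal}
F^*:=\min_{X\succ0}F(X),\qquad F(X):=-\log\det X+h_\Sigma(X),\qquad h_\Sigma(X):=\langle\Sigma,X\rangle+\rho\|X\|_1 ,
\end{equation}
and call the minimizer $X^*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral norm. Dividing $\Sigma$ and $\rho$ by a constant and multiplying $X$ by it changes none of $\ell$, $\rho\|X^*\|$ and $F(X)-F^*$. We therefore assume $\max_i\Sigma_{ii}+\rho=1$, so that $\ell=1/\rho$.

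Arithmetic on reals, comparisons, elementary functions and uniform random draws have unit cost. We fix $\omega\in(2,3]$ such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. At that cost one can also test positive definiteness and compute the inverse and determinant of a positive definite matrix. One may take $\omega=2.372$ \cite{ADV25}, or any $\omega>9/4$ according to \cite{Ope26}.

\paragraph{Bounds and duality.}
For symmetric $M$, let $D(M)$ be the diagonal matrix of absolute row sums. Then $-D(M)\preceq M\preceq D(M)$ and $\Tr D(M)=\|M\|_1$. We have $F(I)\le n$. Also $\frac\rho2\Tr X-\log\det X\ge n-n\log(2\ell)$, so $F(X)\ge\frac\rho2\|X\|_1+n-n\log(2\ell)$. With $L_0:=2n\ell\log(2\ell)\ge n\ell$, this gives
\begin{equation}\label{eq:level}
F(X)\le n\quad\Longrightarrow\quad \|X\|_1\le L_0\ \mbox{ and }\ F(X)-F^*\le L_0 .
\end{equation}

Let $\psi(\mu)=\mu-\log(1+\mu)$, with $\psi=+\infty$ for $\mu\le-1$. Then $\psi(\mu)\ge\min(\mu^2,|\mu|)/4$, and $\psi(\mu)\le\mu^2$ for $\mu\ge-1/2$. For $V\succ0$ and symmetric $H$, set
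\[
\cB_V(H):=\langle V,H\rangle-\log\det(I+VH)=\sum_k\psi(\mu_k),
\]
where the $\mu_k$ are the eigenvalues of $V^{1/2}HV^{1/2}$. Throughout, $-\log\det(I+VH)$ is $+\infty$ unless $V^{-1}+H\succ0$. Congruence by an invertible contraction multiplies each ordered eigenvalue by a number in $(0,1]$ (Ostrowski's theorem, \cite[Theorem 4.5.9]{HJ13}). Hence
\begin{equation}\label{eq:mono}
0\prec V\preceq V'\quad\Longrightarrow\quad\cB_V(H)\le\cB_{V'}(H).
\end{equation}

We will also use the objective $F'$ in which $\Sigma$ is replaced by a symmetric $\Sigma'$ with $\|\Sigma'\|_\infty\le2$. Given $X\succ0$, let $\hat\Sigma$ be the entrywise projection of $X^{-1}$ on the box $\{W:\|W-\Sigma'\|_\infty\le\rho\}$. Define $\gap(X)=F'(X)-n-\log\det\hat\Sigma$ if $\hat\Sigma\succ0$, and $\gap(X)=+\infty$ otherwise.

\begin{lemma}\label{l:gap}
Suppose $F'$ has a minimizer $X'$ with $\|X'\|_1\le L_0$, and let $\delta=F'(X)-F'(X')$. Then $\delta\le\gap(X)$. If $\delta\le1/16$, then $X'\preceq2X$ and $\|X-X'\|_1\le2L_0\sqrt\delta$. If $25L_0^3\sqrt\delta\le1$, then $\gap(X)\le25L_0^3\sqrt\delta$.
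\end{lemma}
\begin{proof}
The first claim follows from $F'(X')\ge-\log\det X'+\langle\hat\Sigma,X'\rangle\ge n+\log\det\hat\Sigma$.

By optimality, $W=X'^{-1}$ lies in the box and $h_{\Sigma'}(X')=\langle W,X'\rangle=n$. Thus $\delta\ge\cB_W(X-X')$. For $\delta\le1/16$, the corresponding eigenvalues satisfy $|\mu_k|\le1/2$ and $\sum\mu_k^2\le4\delta$, so $X'\preceq2X$. With $D=D(X')\succeq W^{-1}$, the Cauchy--Schwarz inequality gives
\[
\|X-X'\|_1\le\Tr D\cdot\|D^{-1/2}(X-X')D^{-1/2}\|_F\le2L_0\sqrt\delta .
\]
Finally, $\|W\|\le3n$, so $\|\hat\Sigma-W\|_F\le\|X^{-1}-W\|_F\le12n\sqrt\delta$. Under the last hypothesis, the eigenvalues $\mu'_k$ of $X'(\hat\Sigma-W)$ satisfy $\sum|\mu_k'|\le12L_0^3\sqrt\delta\le1/2$. Therefore $\gap(X)=\delta-\sum\log(1+\mu'_k)\le\delta+2\sum|\mu'_k|$.
\end{proof}

\paragraph{Small updates in batches.}
The following look-ahead device is known \cite{Har09,SM10}.

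\begin{lemma}\label{l:batch}
Let $X\succ0$ have order $m$, and fix a list of $k\le m$ index sets of size at most two. Suppose that step $j$ changes the principal block of $X$ on the $j$th set, keeping $X\succ0$, and computes the change in $O(1)$ operations from that block of the current $X$ and $X^{-1}$. Then all $k$ steps can be done in $O(m^\omega)$ operations.
\end{lemma}
\begin{proof}
After one inversion, we need only the block $V$ of $X^{-1}$ on the at most $2k$ listed indices. Process the first half of the list recursively, and let $\Gamma$ be the total change. Replace $V$ by $(V^{-1}+\Gamma)^{-1}$ and process the second half. The cost obeys $T(k)=2T(k/2)+O(k^\omega)$.
\end{proof}

A \emph{penalty of slope $\sigma$} is a function $h(X)=\sum_{ij}h_{ij}(X_{ij})$ with each $h_{ij}$ convex and $\sigma$-Lipschitz. A \emph{diagonal pass at level $\sigma$} visits $i=1,\dots,m$ and, whenever the current inverse $V$ has $V_{ii}>\sigma$, adds $1/\sigma-1/V_{ii}$ to $X_{ii}$. This brings $V_{ii}$ down to $\sigma$. The inverse only decreases, so at the end $V_{ii}\le\sigma$ for all $i$. During each move, $-\log\det X$ falls at rate at least $\sigma$. Hence the pass does not increase $-\log\det X+h(X)$ for any penalty of slope $\sigma$. It costs $O(m^\omega)$ by Lemma \ref{l:batch}.

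\section{Complexity}\label{s:complexity}

\paragraph{Main estimate.}
This section and the next prove the following result.

\begin{theorem}\label{t:main}
There is a randomized algorithm that, given $\Sigma\succeq0$, $\rho>0$ and $\epsilon\in(0,1]$, returns $X\succ0$ with $F(X)\le F^*+\epsilon$. It stores $\tilde O(n^2)$ numbers, and its expected number of operations is
\[
\tilde O\left(n^\omega\,\ell^2\,\min\{1+\rho\|X^*\|,\ n^{1/3}\}\right).
\]
It needs no bound on the eigenvalues of $X^*$ as input.
\end{theorem}

Take $\ell$ fixed. If $\rho\beta$ is also fixed, Lu's estimate is of order $n^{\omega+1}/\sqrt\epsilon$ with fast linear algebra, and ours is $\tilde O(n^\omega)$. With only the a priori bound $\beta=n/\rho$ of \cite{BdE05}, the two estimates become $n^{\omega+2}/\sqrt\epsilon$ and $\tilde O(n^{\omega+1/3})$. The earlier estimates do not involve $\ell$, so they can be better when $\ell$ is very large.

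\paragraph{A format closed under sampling.}
An \emph{instance} of order $m$ and slope $\sigma\ge1$ consists of a matrix $W\succ0$ with $W_{ii}\le\sigma$, a penalty $h$ of slope $\sigma$ with $h(0)=0$, a diagonal matrix $D$ with $D\succeq I$ and $D\succeq W^{-1}$, and a number $L\ge\Tr D$. Its objective and value are
\[
\Phi(\Delta)=-\log\det(I+W\Delta)+h(\Delta),\qquad
v=\max\{-\Phi(\Delta):\ -D\preceq\Delta\preceq D,\ \|\Delta\|_1\le L\}.
\]
We call the symmetric matrices $\Delta$ in this maximum \emph{comparators}. Since $\log\det(I+W\Delta)\le\langle W,\Delta\rangle$, we have $0\le v\le2\sigma L$. The solver must compete with the comparators, but its output need not be one.

\begin{theorem}\label{t:solve}
Let $\lambda\ge\sigma+2\log_2L$ be an integer larger than a suitable absolute constant, and let each $h_{ij}$ be piecewise linear with $O(\lambda)$ pieces. The procedure {\sc Solve} below uses at most $\lambda^{O(1)}m^{\omega-2}L^2$ operations. Its output $\Delta$ always satisfies $\Phi(\Delta)\le0$, and
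\[
\Ex[-\Phi(\Delta)]\ge v/8-L^3e^{-\lambda}.
\]
\end{theorem}

\paragraph{Random subproblems and related parameters.}
With $c>0$ a small absolute constant, set
\[
\eta=c\lambda^{-3},\qquad\theta=\eta^2,\qquad\Lambda=10^5\lambda^3/\theta,\qquad q=(2\Lambda)^{1/(\omega-2)}\ge2\Lambda .
\]
Consider $f=-\log\det+g$, where $g$ is a penalty, at a point $X\succ0$ with inverse $V$. Let $\bar D=\diag(d_i)\succeq I$, $\bar L\ge\Tr\bar D$ and $p\in(0,1]$. Define
\[
\pi_i=\min(1,pd_i),\qquad d_i'=\max(1,pd_i),\qquad C=\diag(1/d'_i).
\]
Draw diagonal matrices $R,R'$ with all diagonal entries independent, the $i$th being $1/\pi_i$ with probability $\pi_i$ and zero otherwise. Let $S=\{i:R_i+R_i'>0\}$. The \emph{random subproblem} has data
\begin{equation}\label{eq:sub}
W'=(V+C)_{SS},\quad h'(\Gamma)=g(X+\Gamma)-g(X)+\langle C,\Gamma\rangle,\quad D'=\diag(d'_i)_{i\in S},\quad L'=13p\bar L ,
\end{equation}
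where matrices on $S\times S$ are padded with zeros when needed. If $S$ is empty or $\Tr D'>L'$, we discard the subproblem and set $v'=0$. Otherwise it is an instance, because $W'\succeq D'^{-1}$, and $v'$ denotes its value. By (\ref{eq:mono}), its objective satisfies
\begin{equation}\label{eq:major}
\Phi'(\Gamma)=\cB_{V+C}(\Gamma)-\langle V,\Gamma\rangle+g(X+\Gamma)-g(X)\ \ge\ f(X+\Gamma)-f(X).
\end{equation}

\paragraph{Idea of the method.}
Ignore powers of $\lambda$. A random subproblem has a fraction $p$ of the size of its parent, and we will show that it holds a fraction $p^2$ of the available decrease. So $p^{-2}$ subproblems suffice, and since $\omega>2$ their total cost shrinks from one level to the next. The term $C$ keeps the subproblems in the same format. An additional $l_1$ penalty keeps the row sums of the iterates under control.

\paragraph{The recursive algorithm.}
If $L\le q^2$, {\sc Solve} uses the ellipsoid method, as explained in the proof of Theorem \ref{t:solve}. Otherwise it sets
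\[
\bar L=2\lambda L,\qquad L'=\min\{L/q,\ \max(m,q)\},\qquad p=L'/(13\bar L),\qquad T=\lceil8/(\theta p^2)\rceil .
\]
It makes one run for each $\nu\in\{1,2^{-1},\dots,2^{-3\lambda}\}$. A run starts from $\Delta=0$ and works on $\Phi_\nu=\Phi+\nu\|\cdot\|_1$. In the variable $X=W^{-1}+\Delta$, this function has the form $-\log\det X+g(X)$, where $g$ has slope $\sigma+1$.

\medskip\noindent{\bf Repeat $T$ times:}
\begin{enumerate}
\item Apply a diagonal pass at level $\sigma+1$ to $X$.
\item If $\|\Delta\|_1>\lambda L$, end the run.
\item Draw the subproblem (\ref{eq:sub}) with $\bar D=2D+D(\Delta)$. Unless it is discarded, call {\sc Solve} on it with slope $\sigma+2$ and the same $\lambda$, and add the output to $\Delta$.
\end{enumerate}
Among the final points of the runs, {\sc Solve} returns the one with the least $\Phi$.

\paragraph{The value of a random subproblem.}
The analysis rests on the following estimate.

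\begin{proposition}\label{p:sample}
In the setting of (\ref{eq:sub}), suppose that $g$ has slope $\lambda$, $V_{ii}\le\lambda$ for all $i$, $X\preceq\bar D$ and $\lambda/p\le\bar L\le e^\lambda$. Then every $Y$ with $0\prec Y\preceq\bar D$ and $\|Y-X\|_1\le\bar L$ satisfies
\[
\Ex\,v'\ge\theta p^2\,(f(X)-f(Y))-e^{-\lambda}.
\]
\end{proposition}

We use two standard tail bounds. By Chernoff's bound, a sum of independent $[0,1]$ variables with mean at most $x/6$ exceeds $x$ with probability at most $2^{-x}$. Next, let $J_i$ be independent centered random matrices with at most $m$ rows and columns. Suppose that $\|J_i\|\le a$, and that $\sum\Ex J_iJ_i^T$ and $\sum\Ex J_i^TJ_i$ have norm at most $b$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tro12} gives
\begin{equation}\label{eq:bern}
\Big\|\sum_iJ_i\Big\|^2\le72\lambda(b+\lambda a^2)\quad\mbox{except with probability }2me^{-8\lambda}.
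\end{equation}

\begin{proof}[Proof of Proposition \ref{p:sample}]
Constants in $O(\cdot)$ do not depend on $c$ in this proof. Put
\[
t=\theta p^2,\quad H=Y-X,\quad U=\diag(u_i)=(p\bar D)^{-1},\quad Z=R-I,\quad Z'=R'-I .
\]
We have $C\preceq U$ and $-\bar D\preceq H\preceq\bar D$. The $Z_i$ are centered, with $\Ex Z_i^2\le u_i$ and $|Z_i|\le u_i\le1/p$. Also $R_i\le1/p$. We will build a comparator $\Gamma=\Gamma_0+E$, where
\[
\Gamma_0=\tfrac t2(RHR'+R'HR)=tH+N,\qquad\Ex N=0,
\]
and $E\succeq0$ is a diagonal correction supported on $S$ that restores positive definiteness.

\emph{Step 1: the mean step.}
Write $X=QQ^T$ and $Y=Q\diag(y_k)Q^T$. Since $X+Y\preceq2\bar D$,
\[
U\preceq\bar U:=\tfrac2p(X+Y)^{-1}=Q^{-T}\diag(\bar u_k)Q^{-1},\qquad\bar u_k=\frac2{p(1+y_k)},\qquad1+\bar u_k\le\frac3p .
\]
Hence $(V+C)^{-1}\succeq\frac p3X$. Let $A=(V+C)^{-1}+tH$. As $t\le p/6$,
\[
A\succeq\tfrac12(V+C)^{-1}+tY\succeq Q\diag(p/6+ty_k)Q^T,\qquad\mbox{and so}\qquad(A^{-1})_{ii}\le4\lambda .
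\]
Define
\[
s_k=\frac{t(y_k-1)^2}{(1+y_k)(1+ty_k)},\qquad s=\sum_ks_k,\qquad\chi_k=\frac{t^2(y_k-1)^2\bar u_k}{p/6+ty_k}.
\]
The last denominator is at least $\frac p6(1+ty_k)$ and at least $t(1+y_k)$. Thus $\chi_k\le\min(12\theta s_k,\,2\theta p)$. Also $t^2(y_k-1)^2\bar u_k^2\le4\theta s_k$. By the bounds on $A$ and $U$, the matrices $tA^{-1/2}HU^{1/2}$ and $tU^{1/2}HU^{1/2}$ are obtained from $\diag(\sqrt{\chi_k})$ and $\diag(t(y_k-1)\bar u_k)$, respectively, by multiplying on both sides by contractions. Together with $-\bar D\preceq H\preceq\bar D$, this gives
\begin{equation}\label{eq:norms}
\begin{aligned}
\|tA^{-1/2}HU^{1/2}\|_F^2&\le12\theta s,&\qquad\|tA^{-1/2}HU^{1/2}\|^2&\le2\theta p,\\
\|tU^{1/2}HU^{1/2}\|_F^2&\le4\theta s,&\|tU^{1/2}HU^{1/2}\|&\le\theta p .
\end{aligned}
\end{equation}
Now let $x=y_k-1$ and $z=tx(1+\bar u_k)$. Then $1+z\ge(1+\bar u_k)(p/6+ty_k)$, and
\[
t\psi(x)-\psi(tx)=\int_0^x\frac{t(1-t)r\,dr}{(1+r)(1+tr)}\ge\frac{s_k}4,\qquad
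\psi(z)-\psi(tx)\le\frac{z(z-tx)}{1+z}\le\chi_k\le\frac{s_k}8 .
\]
Summing over $k$ and using (\ref{eq:mono}), we get
\begin{equation}\label{eq:slack}
\cB_{V+C}(tH)\le\cB_{V+\bar U}(tH)\le t\cB_V(H)-s/8 .
\end{equation}
The surplus $s/8$ will pay for both $N$ and $E$.

\emph{Step 2: a concentration bound.}
For an $m\times m$ matrix $M$ with columns $m_i$, let $G_M=\diag(u_i\|m_i\|^2)$, so that $\Tr G_M=\|MU^{1/2}\|_F^2$. Call $M$ \emph{admissible} if $\|MU^{1/2}\|^2\le\eta$ and $G_M\preceq\eta pI$. We claim that each fixed admissible $M$ satisfies
\begin{equation}\label{eq:conc}
ZM^TMZ\preceq A/100+288\lambda RG_M\quad\mbox{except with probability }4me^{-8\lambda}.
\end{equation}
Write $G=G_M$ and $P=K\lambda^2\eta A+G$, with $K$ a large absolute constant. The columns $a_i$ of $P^{-1/2}$ satisfy $\eta\|a_i\|^2\le4/(K\lambda)$ and $\sum G_{ii}a_ia_i^T\preceq I$.

Apply (\ref{eq:bern}) to $MZP^{-1/2}=\sum Z_im_ia_i^T$. Since $Z_i^2\|m_i\|^2\le G_{ii}/p\le\eta$, we may take $a^2=4/(K\lambda)$. The two variance matrices are bounded by $\max_i\|a_i\|^2MUM^T$ and $\sum G_{ii}a_ia_i^T$, so we may take $b=1$. This gives $ZM^TMZ\preceq144\lambda P$.

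Apply (\ref{eq:bern}) also to $P^{-1/2}ZGP^{-1/2}=\sum Z_iG_{ii}a_ia_i^T$. Since $u_iG_{ii}\le\eta$, we may take $a=b=4/(K\lambda)$, and the norm is at most $1/2$ for large $K$. Thus $G-RG\preceq P/2$, and so $P\preceq2K\lambda^2\eta A+2RG$. The two bounds give (\ref{eq:conc}) once $288Kc\le1/100$.

\emph{Step 3: the diagonal correction.}
Write $G_j$ for $G_{M_j}$, and define
\[
M_1=tA^{-1/2}H,\qquad M_2=t\eta^{-1/2}U^{1/2}H,\qquad A_1=A+288\lambda R'G_2,\qquad M_3=tA_1^{-1/2}Z'H .
\]
By (\ref{eq:norms}), $M_1$ and $M_2$ are admissible. Apply (\ref{eq:conc}) to $M_1$ with both $R$ and $R'$, and to $M_2$ with $R'$. The last application gives $t^2Z'HUHZ'\preceq\eta A_1$, that is, $\|M_3U^{1/2}\|^2\le\eta$.

Next, $(G_3)_{ii}$ is at most the squared norm of $\sum_jZ_j'\,t\sqrt{u_i}H_{ji}A^{-1/2}{\bf e}_j$, where ${\bf e}_j$ is the $j$th unit vector. By (\ref{eq:norms}), we can apply (\ref{eq:bern}) to this sum with $b=4\lambda\theta^2p^2$ and $a^2=4\lambda\theta^2p$. Doing so for each $i$ gives $(G_3)_{ii}=O(\lambda^3\theta^2p)\le\eta p$.

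On these events $M_3$ is admissible. It depends only on $R'$, so we may condition on $R'$ and apply (\ref{eq:conc}) to $M_3$ with $R$. For every vector $x$,
\[
x^TNx=t\,x^T(HZ'+ZH+ZHZ')x=(A^{1/2}x)^TM_1(Z+Z')x+(A_1^{1/2}x)^TM_3Zx .
\]
Bound each of the three inner products by $|y^Tz|\le\|y\|^2/8+2\|z\|^2$ and use (\ref{eq:conc}). Since $3/8+6/100<1/2$, we obtain
\begin{equation}\label{eq:pd}
N+E\succeq-A/2,\qquad E:=576\lambda\,(R'G_1+R'G_2+RG_1+RG_3).
\end{equation}
On the same events, $E\preceq2304\lambda\eta I\preceq I/2$.

The matrices $E$ and $\tilde N=A^{-1/2}NA^{-1/2}$ are defined for all outcomes, and we now bound their unconditional moments. By (\ref{eq:norms}), $\Tr G_1\le12\theta s$ and $\Tr G_2\le4\eta s$, while $\Ex\Tr G_3\le\Ex\|tA^{-1/2}Z'HU^{1/2}\|_F^2\le16\lambda\theta s$. The matrix $N$ is the symmetric part of $t(HZ'+ZH+ZHZ')$, and the variables $Z_i$, $Z'_j$ and $Z_iZ'_j$ are pairwise uncorrelated. Therefore
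\begin{equation}\label{eq:moments}
\Ex\|\tilde N\|_F^2\le2(4\lambda)(12\theta s)+(4\lambda)^2(4\theta s),\qquad
\Ex\|\tilde N\|_F^2+(\lambda+1)\Ex\Tr E=O(\lambda^2\eta)\,s\le s/8 .
\end{equation}

\emph{Step 4: $\Gamma$ is a comparator.}
Indices with $\pi_i=1$ contribute at most $p\bar L$ to $\Tr D'$. Every other index in $S$ contributes $1$, and their expected number is at most $2p\bar L$. So $\Tr D'\le L'$ except with probability $2^{-12\lambda}$.

When $R_i\ne0$ we have $pR_i=d_i'/d_i\le1$, and hence $tR_i^2d_i\le\theta d'_i$. Since $|x^T\Gamma_0x|\le t\|\bar D^{1/2}Rx\|\|\bar D^{1/2}R'x\|$, it follows that $-\theta D'\preceq\Gamma_0\preceq\theta D'$.

For the $l_1$ norm, condition on an $R'$ with $\sum_{j:R'_j>0}d_j'\le L'$, and put $r_i=\sum_jpR'_j|H_{ij}|$. Then $\|\Gamma_0\|_1\le\theta\sum_ipR_ir_i$, and the sum has mean at most $p\|H\|_1\le L'$. From $|H_{ij}|\le\sqrt{d_id_j}$ we get $r_i\le\sqrt{d_i}L'$. So the terms with $\pi_i<1$ are at most $L'$, and the others are deterministic. By Chernoff's bound, $\|\Gamma_0\|_1\le13\lambda\theta L'\le L'/2$ except with probability $2^{-12\lambda}$.

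Let $\cal G$ be the intersection of the events in steps 3 and 4. Its complement has probability $O(m^2e^{-8\lambda})=O(e^{-6\lambda})$, since $m\le\bar L$. On $\cal G$ we have $0\preceq E\preceq I/2$ and $\|E\|_1\le|S|/2\le L'/2$, so $\Gamma$ is a comparator. (If $S$ is empty, then $\Gamma=0$ and $v'=0$.)

\emph{Step 5: the value of $\Gamma$.}
Let $\mu_k$ be the ordered eigenvalues of $\tilde N$. On $\cal G$, by (\ref{eq:pd}), those of $A^{-1/2}(N+E)A^{-1/2}$ are at least $\max(\mu_k,-1/2)$. For all real $\mu$ we have $-\log(1+\max(\mu,-1/2))\le-\mu+\mu^2$. Since $h'$ has slope $\lambda+1$, on $\cal G$ we get
\[
-v'\le\Phi'(\Gamma)\le\Psi:=-\log\det(I+t(V+C)H)-\Tr\tilde N+\|\tilde N\|_F^2+h'(\Gamma_0)+(\lambda+1)\Tr E .
\]
Each entry of $\Gamma_0$ is the corresponding entry of $H$ times a coefficient in $[0,1]$ of mean $t$. Entrywise convexity thus gives $\Ex h'(\Gamma_0)\le t(g(Y)-g(X)+\langle C,H\rangle)$. With (\ref{eq:moments}) and (\ref{eq:slack}),
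\[
\Ex\Psi\le t(f(Y)-f(X))+\cB_{V+C}(tH)-t\cB_V(H)+s/8\le t(f(Y)-f(X)).
\]
For all outcomes, $tH$, $N$ and $\Gamma_0$ have $l_1$ norm at most $\bar L$, while $\|V+C\|_\infty\le2\lambda$ and $\|A^{-1}\|_\infty\le4\lambda$. Hence $\Psi\ge-8\lambda\bar L$. As $v'\ge0$, we conclude that $\Ex v'\ge-\Ex\Psi-8\lambda\bar L\Pr({\cal G}^c)\ge-\Ex\Psi-e^{-\lambda}$.
\end{proof}

\paragraph{Complexity estimate.}
We can now analyze the recursion.

\begin{proof}[Proof of Theorem \ref{t:solve}]
Let $\Delta^*$ be an optimal comparator. Suppose first that $L\le q^2$. The comparators with $\Delta\succeq-W^{-1}/2$ form a convex set that lies between Frobenius balls of radii $1/(2\sigma m)$ and $L$. On this set $|\Phi|\le2\sigma L$, and the set contains $\Delta^*/2$, where $\Phi\le-v/2$. The ellipsoid method \cite[Theorem 2.4]{Bub15} minimizes $\Phi$ on it to accuracy $e^{-\lambda}$ in $O(m^2\lambda)$ steps, hence in $\lambda^{O(1)}$ operations. We return the better of this point and $0$.

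For $L>q^2$ we use induction on the depth. The subproblems have slope $\sigma+2$ and $L'\le L/2$, so they inherit the condition on $\lambda$. By (\ref{eq:major}), $\Phi_\nu$ never increases during a run. Thus $\Phi\le\Phi_\nu\le0$ throughout.

We may assume $v>L^3e^{-\lambda}$. Then one of the runs has $v/(4\lambda L)<\nu\le v/(2\lambda L)$, and for this run $\Phi_\nu(\Delta^*)\le-v/2$. Let $\xi$ be the probability that it finishes with $\Phi\le-v/4$. This happens if it ends at step 2, since then $\Phi\le-\nu\lambda L$. It also happens if $\Phi_\nu$ ever drops to $-v/4$. So each of the $T$ rounds reaches step 3 with $\Phi_\nu>-v/4$ with probability at least $1-\xi$.

At such a moment, Proposition \ref{p:sample} applies with $Y=W^{-1}+\Delta^*$. Indeed, $X,Y\preceq\bar D$, both $\Tr\bar D$ and $\|Y-X\|_1$ are at most $(2+\lambda)L\le\bar L\le e^\lambda$, and $p\bar L\ge q/13\ge\lambda$. By induction, the expected decrease of $\Phi_\nu$ in step 3 is at least $\theta p^2v/32-2L'^3e^{-\lambda}$. The final point of the run therefore satisfies
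\[
\Ex[-\Phi]\ge(1-\xi)v/4-2TL'^3e^{-\lambda}\qquad\mbox{and}\qquad\Ex[-\Phi]\ge\xi v/4 .
\]
All runs together have at most $(3\lambda+1)T\le\Lambda(L/L')^2$ rounds. In particular $TL'^3\le\Lambda L^2L'\le L^3$, and averaging the two inequalities proves the guarantee.

Each level adds at most one breakpoint to each $h_{ij}$, so a round costs $O(\lambda m^\omega)$ apart from its recursive call. Since $L/L'\le qL/m$, the total cost is at most
\[
O(\lambda\Lambda q^2)\,m^{\omega-2}L^2+\Lambda(L/L')^2\cdot(\mbox{largest cost of a subproblem}).
\]
We have $m\le L$ and $\Lambda(L'/L)^{\omega-2}\le1/2$. By induction, the cost is at most $\lambda^{O(1)}L^\omega$. Using this bound for the subproblems in the display, with $L'\le qm$, gives $\lambda^{O(1)}m^{\omega-2}L^2$.
\end{proof}

\section{Algorithms}\label{s:algos}
We return to problem (\ref{eq:primal}). Let $\lambda$ be a large constant multiple of $\log(2L_0/\epsilon)$, rounded up, and let $\epsilon_1=(\epsilon/(1000L_0))^2$.

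\paragraph{Repeated descent.}
Let $F'$ be as in Lemma \ref{l:gap}, so that its penalty has slope $3$. A \emph{descent step} on $F'$ first applies a diagonal pass at level $3$ to $X$. If then $\|X\|_1\le2L_0$, it calls {\sc Solve} with
\[
W=X^{-1},\qquad h(\Delta)=h_{\Sigma'}(X+\Delta)-h_{\Sigma'}(X),\qquad D=\ell I+D(X),\qquad L=3L_0,
\]
and adds the output to $X$. The step costs $\tilde O(n^\omega\ell^2)$ and never increases $F'$.

\begin{lemma}\label{l:descent}
Suppose that either
\begin{enumerate}
\item[(i)] $F'=F$, $F(X)\le n$ and $\gamma=1/(1+\rho\|X^*\|)$; or
\item[(ii)] $F'(X)-F'(X')\le1/16$ and $\gamma=1$.
\end{enumerate}
Then after $\lceil8\lambda/\gamma\rceil$ descent steps, $\gap(X)\le\epsilon_1$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Each hypothesis persists along the steps and implies $\|X\|_1\le2L_0$. The matrix $\Delta=\gamma(X'-X)$ satisfies $\|\Delta\|_1\le3L_0$ and $\Delta\succeq-X\succeq-D$. In case (i), $\Delta\preceq\ell I$. In case (ii), $\Delta\preceq X$ by Lemma \ref{l:gap}. So $\Delta$ is a comparator, and convexity gives $v\ge\gamma(F'(X)-F'(X'))$. By Theorem \ref{t:solve}, the errors $\delta_k$ obey
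\[
\Ex\delta_{k+1}\le(1-\gamma/8)\Ex\delta_k+27L_0^3e^{-\lambda}.
\]
Since $\delta_0\le L_0$ and $1/\gamma\le2L_0$, the final expected error is $O(L_0^4e^{-\lambda})$. By Markov's inequality and Lemma \ref{l:gap}, the gap is $O(L_0^5e^{-\lambda/2})\le\epsilon_1$ with probability at least $3/4$.
\end{proof}

The first algorithm takes descent steps on $F$ from $X=I$ until $\gap(X)\le\epsilon$. By case (i), its expected cost is $\tilde O(n^\omega\ell^2(1+\rho\|X^*\|))$.

\paragraph{Coordinate descent with reweighted sampling.}
The second algorithm has two phases. The first lowers the expected error to $O(n^{2/3})$ by changing one entry at a time. For $X\succ0$ with inverse $V$, define
\[
a_i=\max\Big(0,\ \log\frac{V_{ii}}{\Sigma_{ii}+\rho}\Big),\qquad
b_{ij}=\max(0,\ |V_{ij}-\Sigma_{ij}|-\rho)\ \ (i\ne j),\qquad b_{ii}=0,
\]
and the scores $r_{ij}=\min(1,\,a_i+a_j+b_{ij})$. We use two kinds of moves.
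\begin{itemize}
\item If $a_i>0$, add $1/(\Sigma_{ii}+\rho)-1/V_{ii}$ to $X_{ii}$. This lowers $F$ by $a_i-1+e^{-a_i}\ge\min(a_i,a_i^2)/3$.
\item If $i\ne j$ and $V_{ii},V_{jj}\le2$, add $\tau$ to $X_{ij}$ and $X_{ji}$, where $|\tau|=\min(1,b_{ij})/16$ and $\tau$ has the sign of $V_{ij}-\Sigma_{ij}$. The eigenvalues in $\cB_V$ have squares summing to $2\tau^2(V_{ii}V_{jj}+V_{ij}^2)\le16\tau^2$. So $F$ falls by at least $2|\tau|b_{ij}-16\tau^2\ge\min(1,b_{ij})^2/16$.
\end{itemize}
A \emph{step at $(i,j)$} makes the best of the available moves at $(i,i)$, $(j,j)$ and $(i,j)$, if there is one. It lowers $F$ by $\Omega(r_{ij}^2)$, because $V_{ii}>2$ implies $a_i>\log2$.

The scores also bound the error. Let $\tilde V_{ij}=e^{-(a_i+a_j)/2}V_{ij}$. Then $\tilde V\succ0$ and $\tilde V_{ii}\le\Sigma_{ii}+\rho\le1$. For $i\ne j$ we have $|\tilde V_{ij}-\Sigma_{ij}|\le\rho+2r_{ij}$. This is clear if $r_{ij}=1$, and otherwise it follows from $|V_{ij}-\tilde V_{ij}|\le e^{(a_i+a_j)/2}-1\le a_i+a_j$. Hence $\langle\tilde V,X^*\rangle\le h_\Sigma(X^*)+2\sum|X^*_{ij}|r_{ij}$. Since $-\log\det X^*+\langle\tilde V,X^*\rangle\ge n+\log\det\tilde V$, we obtain
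\begin{equation}\label{eq:scores}
F(X)-F^*\le(h_\Sigma(X)-n)+\sum_ia_i+2\sum_{ij}|X^*_{ij}|\,r_{ij}.
\end{equation}

A \emph{stage} starts with the uniform distribution $w$ on the $n^2$ pairs and runs $T=\lceil\lambda(L_0/n)^2n^{1/3}\rceil$ rounds of the following form.
\begin{enumerate}
\item Draw $k\ge0$ with $\Pr(k=j)=\frac1n(1-\frac1n)^j$. Draw $k$ independent pairs from the equal mixture of $w$ and the uniform distribution on diagonal pairs, and take steps at them in order.
\item Compute the scores at the resulting point, and set $w_{ij}\leftarrow w_{ij}(1+r_{ij})/(1+\langle w,r\rangle)$.
\item Replace $X$ by $nX/h_\Sigma(X)$. This lowers $F$ by $n\psi(h_\Sigma(X)/n-1)$.
\end{enumerate}
By Lemma \ref{l:batch}, applied to batches of $n$ steps, a round has expected cost $O(n^\omega)$.

\begin{lemma}\label{l:stage}
A stage that starts with error $\delta$ ends with expected error at most $\delta/2+O(n^{2/3})$.
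\end{lemma}
\begin{proof}
Let $G$ be the expected decrease of $F$ in a given round. We have $\Pr(k>j)=(n-1)\Pr(k=j)$. So the expected decrease in step 1 is $n-1$ times the expected decrease that one further random step would make at the point scored in step 2. At that point, therefore,
\[
\Ex\sum_{ij}w_{ij}r_{ij}^2=O(G/n),\qquad\Ex\sum_i\min(a_i,a_i^2)=O(G),\qquad\Ex\,n\psi(h_\Sigma(X)/n-1)\le G,
\]
where $w$ is taken before its update. By the Cauchy--Schwarz inequality, $\Ex\langle w,r\rangle=O(\sqrt{G/n})$, and the first two terms of (\ref{eq:scores}) have expectation at most $O(\sqrt{nG}+G)$.

The weights start at $n^{-2}$ and never exceed $1$. Summing over the rounds, we thus have, for every pair,
\[
\tfrac12\sum r_{ij}\le\sum\log(1+r_{ij})\le2\log n+\sum\langle w,r\rangle .
\]
The values of $G$ add up to at most $\delta$, the error never increases, and $\|X^*\|_1\le L_0$ with $L_0\ge n$. Averaging (\ref{eq:scores}) over the rounds bounds the final expected error by
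\[
O\Big(\frac{L_0\log n}T+L_0\sqrt{\frac\delta{nT}}+\frac\delta T\Big)\le\frac\delta2+O\Big(\frac{L_0^2\log n}{nT}\Big)\le\frac\delta2+O(n^{2/3}).\qedhere
\]
\end{proof}

Starting from $I$, we run $\lceil\log_2L_0\rceil$ stages and then a diagonal pass at level $1$. The expected cost is $\tilde O(n^{\omega+1/3}\ell^2)$. The result $X_0$ has $F(X_0)\le n$ and $\|X_0^{-1}\|_\infty\le1$, and its error $\delta_0=F(X_0)-F^*$ satisfies $\Ex\delta_0=O(n^{2/3})$.

\paragraph{Path following.}
The second phase starts from $X_0$. This point minimizes the objective $F_0$ whose data matrix is $\Sigma_0=X_0^{-1}-\rho\,{\rm sign}(X_0)$, and $\|\Sigma_0\|_\infty\le2$. For $\tau\ge0$, let $F_\tau=e^{-\tau}F_0+(1-e^{-\tau})F$. It has a minimizer $X_\tau$, because $F_0$ is bounded below and $F$ has compact sublevel sets. Put $\phi(\tau)=F(X_\tau)$. For $a<b$ we have $F_b=e^{a-b}F_a+(1-e^{a-b})F$, and $X_a$ minimizes $F_a$. Hence
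\begin{equation}\label{eq:path}
0\le F_b(X_a)-F_b(X_b)\le(1-e^{a-b})(\phi(a)-\phi(b)).
\end{equation}
So $\phi$ is nonincreasing and drops by at most $\delta_0$ in total. By (\ref{eq:level}), $\|X_\tau\|_1\le L_0$, and Lemma \ref{l:gap} applies to every $F_\tau$.

To \emph{cross} an interval $[a,b]$, we start from a point $X$ with $F_a(X)-F_a(X_a)\le\epsilon_1$ and attempt $8\lambda$ descent steps on $F_b$. If the gap for $F_b$ is then at most $\epsilon_1$, we accept the new point. Otherwise we restore $X$ and cross the two halves of $[a,b]$ in turn. The second phase crosses $[0,\lambda]$.

\begin{lemma}\label{l:path}
Given $X_0$, the expected number of attempts is $O(1+\sqrt{\lambda\delta_0})$, and the final point satisfies $F(X)\le F^*+\epsilon$.
\end{lemma}
\begin{proof}
Call $[a,b]$ \emph{easy} if $(b-a)(\phi(a)-\phi(b))\le1/32$, and \emph{hard} otherwise. At the start of an attempt, Lemma \ref{l:gap} gives $\|X-X_a\|_1\le\epsilon/500$. The data matrices of $F_a$ and $F_b$ differ by at most $3$ in each entry, so $F_b(X)-F_b(X_a)\le\epsilon_1+3\epsilon/500\le1/32$.

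On an easy interval, (\ref{eq:path}) then puts us in case (ii) of Lemma \ref{l:descent}, and the attempt fails with probability at most $1/4$, whatever happened before. Halves of easy intervals are easy. So an easy interval is crossed in at most $\sum_{j\ge0}(2/4)^j=2$ expected attempts.

Among the dyadic subintervals of $[0,\lambda]$ of length $x$, at most $\min(\lambda/x,\,32x\delta_0)$ are hard. Summing over $x=\lambda2^{-j}$ gives $O(\sqrt{\lambda\delta_0})$ hard intervals. Each maximal easy dyadic interval is either $[0,\lambda]$ or half of a hard one. This proves the count.

The final point has $F_\lambda(X)\le F_\lambda(X^*)+\epsilon_1$ and $\|X\|_1\le2L_0$. Therefore
\[
F(X)-F^*\le\epsilon_1+3e^{-\lambda}(\|X\|_1+\|X^*\|_1)\le\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
An attempt costs $\tilde O(n^\omega\ell^2)$, and $\Ex\sqrt{\delta_0}=O(n^{1/3})$. So the second algorithm has expected cost $\tilde O(n^{\omega+1/3}\ell^2)$. The first has expected cost $\tilde O(n^\omega\ell^2(1+\rho\|X^*\|))$. Both return only $\epsilon$-suboptimal points. We alternate their operations and stop when either one finishes. The recursion in {\sc Solve} has depth $O(\lambda)$ and stores $O(\lambda n^2)$ numbers per level, which gives the memory bound.
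\end{proof}

\section{Examples}\label{s:examples}
The powers of $\lambda$ in our bounds are large, and we report no numerical experiments. We give instead two families of problems that put Theorem \ref{t:main} in context. Neither is rescaled as in section \ref{s:prelim}.

\paragraph{A common factor.}
Let $\Sigma=\frac12(I+{\bf 11}^T)$ and $\rho=1/4$. The optimality conditions give $(X^*)^{-1}=I+\frac14{\bf 11}^T$. Here $\ell=5$ and $\|X^*\|=1$, while the condition number is $1+n/4$. For problems with parameters of these sizes, the first-order bounds quoted in the introduction are at least of order $n^{\omega+1}$, and Theorem \ref{t:main} gives $\tilde O(n^\omega)$.

\paragraph{Matrix products.}
Let $M$ be symmetric with $\|M\|\le1$, let $0<\tau\le1/(8n)$, and set
\[
W=I+\tfrac1n{\bf 11}^T+\tau M,\qquad\rho=1/4,\qquad\Sigma=W-\rho(2I-{\bf 11}^T)\succeq0 .
\]
With $J=I-\frac1{2n}{\bf 11}^T$, we have $\|W^{-1}-J\|\le2\tau$. So $W^{-1}$ has negative off-diagonal entries, $X^*=W^{-1}$, and both $\ell$ and $\|X^*\|$ are bounded. Moreover,
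\[
X^*=J-\tau JMJ+\tau^2JMJMJ+O(\tau^3).
\]
By the proof of Lemma \ref{l:gap}, a solution of accuracy $\epsilon=\tau^6$ is within $O(\tau^3)$ of $X^*$ in spectral norm. Since $J$ and $J^{-1}$ are rank-one modifications of $I$, such a solution yields $M^2$ to accuracy $O(\tau)$ in $O(n^2)$ further operations. Any matrix product is a block of such a square. The exponent $\omega$ in Theorem \ref{t:main} therefore cannot be lowered without a faster method for high-accuracy matrix multiplication. We do not know whether the factor $n^{1/3}$ can be removed when $\|X^*\|$ is unbounded.

\end{document}
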